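# Multidimensional optimization in the presence of Byzantine agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization by $n$ agents with different convex costs on $\mathbb R^d$, up to $C$ of whom are Byzantine. The output must minimize some convex combination of the honest costs. Su and Vaidya solved this problem for $d=1$ and left higher dimensions open.

We show that higher dimensions have two thresholds, exponentially far apart. The problem is solvable exactly when $n>(d+1)C$, and we determine how many honest agents can be guaranteed a substantial weight. Reaching accuracy $\varepsilon$ with polylogarithmically many gradient queries, however, takes $n=2^{\Theta(d)}C$ agents, for smooth and strongly convex costs and any $C\ge2$. Our algorithms use the combination of Carathéodory's theorem, landmarks, and large and small dimensions that Krishnamurthy, Lykouris, Podimata, and Schapire developed for corrupted contextual search.

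## 1 Introduction

We study *Byzantine multi-agent optimization*, introduced by Su and Vaidya [SV16]. Each of $n$ agents has a convex cost $f_i:\mathbb R^d\to\mathbb R$ and reports its gradient on request. At most $C$ agents are corrupted and may report anything. A corrupted agent can imitate an honest one, so minimizing the average honest cost is impossible. The goal is instead to minimize *some* combination $\sum_i\alpha_if_i$ that gives no weight to corrupted agents and substantial weight to many honest ones.

For example, suppose that hospitals with different patient populations train a shared model. The requirement says that the model could have been obtained by reweighting the honest hospitals' data alone. It makes no assumption that their data are similar.

For $d=1$ the acceptable outputs form an interval, and discarding extreme gradients leads to it. With $h$ honest agents, Su and Vaidya guarantee that $h-C$ weights are at least $1/(2(h-C))$, and they show that $h-C$ is optimal. They leave vector arguments open. The difficulty is that the acceptable outputs no longer form a convex set. Moreover, a robust aggregate of gradients reweights the agents differently at each point, so it need not be the gradient of any fixed objective.

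In this paper, we determine when the problem can be solved in any dimension and, up to the base of an exponential, when it can be solved quickly.

### 1.1 Our contributions

For smooth and strongly convex costs, the number of queries depends on the accuracy $\varepsilon$ as follows, with all other parameters fixed.

| Number of agents | Queries | Result |
|---|---|---|
| $n\le(d+1)C$ | no algorithm exists | Theorem 2 |
| $n>(d+1)C$ | $O(\varepsilon^{-d})$ | Theorem 2 |
| $n\le\frac C9(9/7)^{\lfloor d/2\rfloor/2}$ and $C\ge2$ | $\Omega(\varepsilon^{-1/d})$ | Theorem 3 |
| $n>2\cdot640^d\,C$ | $O(\log(1/\varepsilon))$ | Theorem 1 |

Our starting point is the contextual search algorithm of Krishnamurthy, Lykouris, Podimata, and Schapire [KLPS20]. It combines many responses, none of which can be trusted individually, into a new cut that is certainly correct. It places *landmarks* around the query point in the *large dimensions*. It then uses Carathéodory's theorem to show that taking convex hulls multiplies the number of violated responses by at most $d+1$.

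Our first algorithm (Sections 3 and 4) moves this construction to the space of gradients. If the gradients have $m$ large dimensions, we write each of $2m$ landmarks around the origin using $m+1$ agents. Together these agents can cancel their gradients in the large dimensions exactly. They then act as a single agent in the small dimensions, where we recurse. The main challenge is to find a point at which many disjoint such groups exist, losing a factor that depends only on $m$.

Our second algorithm (Section 5) applies the Carathéodory argument to directions. It needs only $n>(d+1)C$ and gives $h-dC$ honest agents weight at least $1/((d+1)(h-dC))$. The count $h-dC$ is optimal, and $d=1$ recovers the parameters of [SV16].

Finally, a reduction from Sperner's lemma (Section 6) shows that the exponential requirement of the first algorithm is unavoidable. It holds even when the condition number is $3$.

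### 1.2 Related work

**Byzantine optimization.** The multidimensional results known to us either add an assumption or weaken the goal. Gupta and Vaidya [GV20] obtain exact optimization when the costs are redundant. Kuwaranancharoen, Xin, and Sundaram [KXS20] prove convergence to a bounded region. Robust aggregation methods [KHJ22, AFG+23] reach an error floor determined by how much the honest gradients disagree. None of these guarantees convergence to a minimizer of an honest combination for arbitrary heterogeneous costs.

**Consensus, voting, and depth.** For costs $\frac12\|x-p_i\|^2$ the problem is Byzantine vector consensus, where the threshold $(d+1)C$ is known [MHVG15]. Without the guarantee on the weights, the existence statement in Theorem 2 is essentially Greenberg's theorem on supermajority equilibria [Gre79]. Mizera [Miz02] proves related results for statistical depth. Our addition to these is the optimal weight guarantee. The main new results are Theorems 1 and 3.

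**Sources of the techniques.** Large and small dimensions originate with Lobel, Paes Leme, and Vladu [LLV18]. Replacing groups by virtual participants is familiar from secure computation [HM00] and iterated Radon points [CEM+96]. Our reweighting step is a variant of the scalings of Tyler [Tyl87] and Forster [For02]. Adjusting convex weights to stay in a subspace follows Bubeck, Lee, Li, and Sellke [BLLS19, Lemma 3.3]. A similar jump from $d+1$ to $2^d$ occurs for Lipschitz selections [FS18].

**Beyond our assumptions.** We use a trusted server, which a complete synchronous network with $n>3C$ can emulate [PSL80]. Our upper bounds count gradient queries and make no claim about the server's running time.

## 2 Model

### 2.1 Protocol

Fix $\kappa\ge1$. A function on $\mathbb R^d$ is *admissible* if it is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and has its minimizer in the unit ball. All norms are Euclidean.

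Nature chooses a hidden set $H\subseteq[n]$ of honest agents, with $|H|\ge n-C\ge1$, and an admissible $f_i$ for each $i\in H$. In each query:

1. The server chooses an agent $i$ and a point $x$.
2. If $i\in H$, the agent answers $\nabla f_i(x)$. Otherwise nature chooses the answer.

The server eventually outputs a point.

### 2.2 Objective

Let $\varepsilon\in(0,1)$. A point $x$ is *$\varepsilon$-valid* if there are weights $\alpha_i\ge0$ for $i\in H$, summing to one, such that
$$\Big\|\sum_{i\in H}\alpha_i\nabla f_i(x)\Big\|\le\varepsilon .$$
By strong convexity, $x$ is then within $\varepsilon$ of the minimizer of $\sum_i\alpha_if_i$. The point is *$(\varepsilon,\gamma)$-valid* if, in addition, at least $\gamma$ of the weights are at least $1/((d+1)\gamma)$.

### 2.3 Inconsistent responses

For the upper bounds, we may assume that corrupted agents also follow admissible functions. The server records each agent's answers. If a new answer would leave the record consistent with no admissible function, the server substitutes the gradient of an admissible function that fits the earlier record.

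Honest answers are never changed. Every finite part of the run then coincides with a run on $n$ admissible functions that include the honest ones. Hence a deterministic query bound and output guarantee for all such tuples carries over.

## 3 Landmark Teams: algorithm and main guarantee

**Theorem 1.** *Suppose that $n>2\cdot640^dC$. The deterministic algorithm* LandmarkTeams*, which does not need to know $C$, outputs an $(\varepsilon,\gamma)$-valid point with $\gamma=\lceil n/(2\cdot640^d)\rceil-C$. The number of queries to each agent is*
$$O\big(d\kappa^2\log(1/\varepsilon)\big)+(2\kappa d)^{O(d^2\log 2d)}.$$

We use the following constants, which we have not optimized:
$$\Lambda=3\kappa,\qquad \tau=\frac1{256d^2},\qquad \xi=\frac1{48d^2\Lambda},\qquad \zeta=\frac{\xi\tau}{160\Lambda^2},$$
$$\eta=\Big(\frac{\zeta}{1536d^2}\Big)^2,\qquad p=\frac1{d\log_2(1/\eta)},\qquad \delta_0=\frac{(4d^2)^{-1/(2p)}}{108\Lambda\sqrt d},\qquad \varepsilon'=\frac{\varepsilon}{5\Lambda}.$$

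**What does an epoch maintain?** An epoch has a center $x_0$, a linear subspace $E$, and a radius $\rho$. Its domain is $B=\{x\in x_0+E:\|x-x_0\|\le\rho\}$. There are $N$ *virtual agents*. Each is a map $G_i:B\to E$ attached to a *team* of real agents, and the teams are disjoint. We maintain three invariants.

- **(I1)** $G_i(x)$ is a nonnegative combination of its team's gradients at $x$, with total weight at least one. It can be evaluated with one query to each member.
- **(I2)** $G_i$ is $1$-strongly monotone, meaning $\langle G_i(x)-G_i(y),x-y\rangle\ge\|x-y\|^2$. Its Lipschitz constant is at most $\kappa(1+1/d)^{d-\dim E}\le\Lambda$.
- **(I3)** $\|G_i(x_0)\|\le r_0$, where $r_0:=\rho/(40\Lambda)\le\kappa$.

**When does an epoch end?** It ends when half of the virtual agents nearly vanish at one point, or when the server finds the following structure.

**Definition 1 (Split).** A *split at $x$* consists of:

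- an orthogonal decomposition $E=L\oplus S$ into large and small dimensions, with $m=\dim L\ge1$;
- $2m$ *landmarks* $\pm\nu e_j$, where $\nu>0$ and $e_1,\dots,e_m$ is an orthonormal basis of $L$;
- at least $N/640^m$ disjoint groups of virtual agents.

For each group and each landmark $\ell$, there must be a combination $H_\ell=\sum_ia_iG_i$ of the group's members, with constant coefficients $a_i\ge0$, such that
$$\tau\le\sum_ia_i\le2\qquad\text{and}\qquad\|H_\ell(x)-\ell\|\le\zeta\nu .$$

**How is the next epoch formed?** Each group becomes one virtual agent, whose team is the union of its members' teams. For $y\in x+S$ near $x$, choose $t(y)\in\mathbb R^m$ so that
$$F(y)=\sum_{j=1}^m\sum_{\pm}\Big(\frac1{2m}\pm\frac{t_j(y)}2\Big)H_{\pm\nu e_j}(y)\tag{1}$$
lies in $S$. Let $s\in[\tau,2]$ be the average of $\sum_ia_i$ over the $2m$ landmarks. The new map is $G'=F/\big(s(1-\frac1{4d})\big)$.

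**Algorithm 1: LandmarkTeams**

1. Set $x_0=0$, $E=\mathbb R^d$, $\rho=40\Lambda\kappa$, and $G_i=\nabla f_i$.
2. For each virtual agent, compute a point $z_i\in B$ that is within $r_0$ of $x_0$ and within $\varepsilon'$ of the zero $z_i^*$ of $G_i$.
3. Among closed balls centered at some $z_i$ that contain at least $N/2$ of the $z_i$, take a smallest one. Call its center $z$ and its radius $R$. If $R\le4\varepsilon'$, output $z$.
4. Let $B'=\{x\in x_0+E:\|x-z\|\le9\Lambda R\}$ and $\delta=\delta_0R$. Evaluate every $G_i$ on a $\frac{\zeta\delta}{256d\Lambda}$-net of $B'$. Choose a net point $x$ and a split at $x$.
5. Form the new virtual agents. Set $x_0\gets x$, $E\gets S$, and $\rho\gets\xi\nu/(2\Lambda)$. Return to step 2.

**Remaining components.** By (I2) and (I3), $\langle G_i(x),x-x_0\rangle\ge0$ when $\|x-x_0\|=r_0$. By Brouwer's theorem, $G_i$ therefore has a zero within $r_0$ of $x_0$, and (I2) makes it unique.

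Step 2 starts at $x_0$ and iterates $x\mapsto x-G_i(x)/\Lambda^2$, projecting onto the ball of radius $r_0$. Each iteration multiplies the squared distance to $z_i^*$ by at most $1-\Lambda^{-2}$. Thus $\lceil2\Lambda^2\ln(\kappa/\varepsilon')\rceil$ iterations suffice.

Since $R\le2r_0$, the ball $B'$ lies within distance $19\Lambda r_0<\rho/2$ of $x_0$.

## 4 Analysis

### 4.1 Existence of a split

**Lemma 1.** *If (I1)–(I3) hold and $R>4\varepsilon'$, then some point of the net in step 4 admits a split.*

We assume these hypotheses throughout the subsection. We first find a point at which the responses, suitably scaled, sum to zero and contain no outlier. All matrices act on $E$.

**Lemma 2.** *There are $x^*\in B'$ and $c_1,\dots,c_N\in[0,1]$, at least $N/4$ of them equal to $1$, with the following property. Put*
$$v_i=c_iG_i(x^*),\qquad \Gamma=\delta^2I+\frac1N\sum_iv_iv_i^\top,\qquad M=\operatorname{tr}\Gamma^p .$$
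*Then $\sum_iv_i=0$, every $i$ has $v_i^\top\Gamma^{p-1}v_i\le4M$, and the largest eigenvalue of $\Gamma$ is at least $R^2/(76^2\Lambda^2d)$.*

*Proof.* Let $\theta_i=R/\max\{R,\|z_i-z\|\}$ and $g_i=\theta_iG_i$. At least $N/2$ agents have $\theta_i=1$. Every agent has $\|g_i(z)\|\le\theta_i\Lambda(\|z_i-z\|+\varepsilon')\le2\Lambda R$.

For $(x,w)\in B'\times[0,1]^N$, define $\Gamma$ and $M>0$ from the vectors $w_ig_i(x)$, and let $q_i=g_i(x)^\top\Gamma^{p-1}g_i(x)$. The map
$$x\mapsto\Pi_{B'}\Big(x-\sum_iw_ig_i(x)\Big),\qquad w_i\mapsto\sqrt{\frac{4M}{\max\{4M,q_i\}}}$$
is continuous, where $\Pi$ denotes Euclidean projection. Take a fixed point $(x^*,w)$ and set $c_i=w_i\theta_i$.

At this point $w_i^2q_i\le4M$, with equality whenever $w_i<1$. Also,
$$\frac1N\sum_iw_i^2q_i=\operatorname{tr}\big((\Gamma-\delta^2I)\Gamma^{p-1}\big)\le M .$$
So at most $N/4$ agents have $w_i<1$, and at least $N/4$ have $c_i=1$.

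The fixed-point condition gives $\langle\sum_iv_i,x^*-z\rangle\le0$. If $x^*$ were on the boundary of $B'$, strong monotonicity would instead give
$$\Big\langle\sum_iv_i,\,x^*-z\Big\rangle\ge\frac N4(9\Lambda R)^2-N(2\Lambda R)(9\Lambda R)>0 .$$
Hence $x^*$ is in the relative interior of $B'$, and $\sum_iv_i=0$.

By minimality of $R$, fewer than $N/2$ of the $z_i$ are at distance less than $R/2$ from $x^*$. Each other agent satisfies
$$\|x^*-z_i^*\|\ge\tfrac12\|x^*-z_i\|\qquad\text{and}\qquad\max\{R,\|z_i-z\|\}\le19\Lambda\|x^*-z_i\| .$$
For these agents, $\|g_i(x^*)\|\ge\theta_i\|x^*-z_i^*\|\ge R/(38\Lambda)$. At least $N/4$ of them have $w_i=1$, so $\operatorname{tr}\Gamma\ge R^2/(76\Lambda)^2$. ∎

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Gamma$. Because $p$ is small, we can separate them at a wide gap and still bound the responses in terms of $m$ alone.

**Lemma 3.** *There is $m\ge1$ with $\sigma_m\ge2\delta^2$ such that the following holds. Let $L$ be spanned by the top $m$ eigenvectors, let $S=E\cap L^\perp$, and let $u_i=\Gamma^{-1/2}\Pi_Lv_i$. Then, for all $i$,*
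$$\|u_i\|\le4m\qquad\text{and}\qquad\|\Pi_Sv_i\|\le6m\sqrt{\eta\sigma_m}.$$

*Proof.* Since $\sum_j1/(2j^2)<1$, some index $m_0$ has $\sigma_{m_0}^p\ge M/(2m_0^2)$. Let $m\ge m_0$ be the first index with $\sigma_{m+1}\le\eta\sigma_m$ or $m=\dim E$. Then $\sigma_m\ge\eta^d\sigma_{m_0}$. As $\eta^{dp}=1/2$,
$$\sigma_m^p\ge M/(4m^2).$$
In particular, $\sigma_m\ge(4d^2)^{-1/p}\sigma_1\ge2\delta^2$ by Lemma 2 and the choice of $\delta_0$.

Lemma 2 also gives $\|u_i\|^2\le4M\sigma_m^{-p}\le16m^2$. If $S\ne\{0\}$, it gives
$$\|\Pi_Sv_i\|^2\le4M(\eta\sigma_m)^{1-p}\le16m^2\eta^{1-p}\sigma_m\le32m^2\eta\sigma_m .\qquad∎$$

**Lemma 4.** *After deleting fewer than $N/(128m^2)$ agents, the convex hull of the remaining $u_i$ contains the ball of radius $1/(32m)$ about the origin of $L$.*

*Proof.* Fix a unit vector $e\in L$. The numbers $\langle e,u_i\rangle$ have mean zero and absolute value at most $4m$. Their mean square is $1-\delta^2e^\top\Gamma^{-1}e\ge1/2$. So their mean absolute value is at least $1/(8m)$, and their mean positive part is at least $1/(16m)$.

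It follows that at least a $1/(128m^2)$ fraction of them are at least $1/(32m)$. One of these survives the deletion. Since this holds for every $e$, no hyperplane strictly separates a point of the ball from the remaining hull. ∎

*Proof of Lemma 1.* Let $e_1,\dots,e_m$ be the top eigenvectors, and let $\nu=\sqrt{\sigma_m}/(64m)$. While fewer than $N/(128m^2)$ agents have been used, form a new group as follows.

Choose an unused agent $i_0$ with $c_{i_0}=1$. Each landmark $\ell$ satisfies
$$\|\Gamma^{-1/2}\ell-\tau u_{i_0}\|\le\frac1{64m}+4m\tau\le\frac1{32m}.$$
By Lemma 4 and Carathéodory's theorem, this vector is a convex combination $\sum_i\lambda_iu_i$ of at most $m+1$ agents outside the earlier groups. Set
$$H_\ell=\tau G_{i_0}+\sum_i\lambda_ic_iG_i .$$
The coefficients sum to a number in $[\tau,2]$, and $\Pi_LH_\ell(x^*)=\ell$. By Lemma 3,
$$\|\Pi_SH_\ell(x^*)\|\le12m\sqrt{\eta\sigma_m}=768m^2\sqrt\eta\,\nu\le\zeta\nu/2 .$$

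The map $H_\ell$ is $2\Lambda$-Lipschitz, and $\nu\ge\delta/(64d)$. Moving from $x^*$ to a nearest net point therefore changes $H_\ell$ by at most $\zeta\nu/2$.

Each group has at most $2m(m+1)+1\le5m^2$ members. We thus form at least $N/(640m^4)\ge N/640^m$ groups. ∎

### 4.2 Proof of Theorem 1

It remains to check that a split yields a problem of the same kind. The proof of the next lemma is in Appendix A.

**Lemma 5.** *After step 5, the new domain lies in the old one, $t(y)$ is uniquely defined on it, and (I1)–(I3) hold.*

*Proof of Theorem 1.* The invariants hold initially, since $\|\nabla f_i(0)\|\le\kappa$. By Lemmas 1 and 5, each epoch either produces an output or lowers $\dim E$ by some $m\ge1$ while dividing $N$ by at most $640^m$. If $\dim E=0$, then $R=0$ and the algorithm stops. So there are at most $d+1$ epochs, and $N\ge n/640^d$ throughout.

At the output $z$, at least $N/2$ virtual agents have $\|G_i(z)\|\le5\Lambda\varepsilon'=\varepsilon$. Their teams are disjoint, so at least $\gamma$ of these teams are entirely honest.

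By (I1), each such team has a convex combination of gradients with norm at most $\varepsilon$. By Carathéodory's theorem, we may take it to use at most $d+1$ agents, so one of them has weight at least $1/(d+1)$. Averaging over $\gamma$ honest teams proves validity.

Finally, step 2 uses $O(\kappa^2\log(2\kappa/\varepsilon))$ queries per agent. The net in step 4 can be chosen with $(2\kappa d)^{O(d^2\log2d)}$ points, independently of $R$ and $\varepsilon$. ∎

## 5 An algorithm with optimal resilience

Our second algorithm is exhaustive, but it tolerates as many corruptions as possible.

**Theorem 2.**

*(a) Let $n>(d+1)C$. Let $f_1,\dots,f_n$ be differentiable convex functions, each with a nonempty bounded set of minimizers. Then a single point is $(0,|H|-dC)$-valid for every $H$ with $|H|\ge n-C$.*

*(b) For admissible costs and $n>(d+1)C$, the server can find an $(\varepsilon,|H|-dC)$-valid point with $(1+8\kappa^2/\varepsilon)^d$ queries per agent.*

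*(c) If $n\le(d+1)C$ and $\varepsilon<1/(2d)$, no algorithm always outputs an $\varepsilon$-valid point. If $n>(d+1)C$, no such algorithm can guarantee that more than $|H|-dC$ weights exceed $2\varepsilon$.*

For $|H|\ge n-C$, write $\gamma_H=|H|-dC$. Let $Z_H(x)$ be the set of convex combinations of $\{\nabla f_i(x)\}_{i\in H}$ whose weights are all at most $1/\gamma_H$. The *protected region* $P(x)$ consists of the directions $u$ such that, for some $H$, $\langle u,g\rangle>0$ for all $g\in Z_H(x)$. The next lemma is the counterpart of the Carathéodory lemma of [KLPS20].

**Lemma 6.** *If $n>(d+1)C$, then $0\notin\operatorname{conv}P(x)$.*

*Proof.* A point of the hull is a convex combination of $u_0,\dots,u_d\in P(x)$. Let $H_0,\dots,H_d$ be their witnesses. The set $I=\bigcap_jH_j$ has $|I|\ge\gamma_{H_j}\ge1$ for each $j$. Hence the mean gradient over $I$ lies in every $Z_{H_j}(x)$. It has positive inner product with each $u_j$, and so with their combination. ∎

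*Proof of Theorem 2.* (a) The costs are coercive. So there is a radius $r$ such that $\langle\nabla f_i(x),x\rangle>0$ for all $i$ whenever $\|x\|=r$. On this sphere, $x\in P(x)$.

Suppose that $P(x)\ne\emptyset$ throughout the ball of radius $r$. For fixed $u$, the condition $u\in P(x)$ is open in $x$. A partition of unity therefore gives a continuous map $v(x)\in\operatorname{conv}P(x)$, which never vanishes by Lemma 6.

By Brouwer's theorem, some $x$ equals $-rv(x)/\|v(x)\|$. Then $0$ lies between $x$ and $v(x)$, contradicting Lemma 6. Thus $P(x)=\emptyset$ for some $x$ in the ball. By separation, $0\in Z_H(x)$ for every $H$.

Fix $H$, and choose a vertex $\alpha$ of the polytope of weights that witness $0\in Z_H(x)$. This polytope is defined by bounds and $d+1$ equations. So at most $d+1$ coordinates of $\alpha$ lie strictly between $0$ and $1/\gamma_H$.

After removing the $\gamma_H-1$ largest weights, mass at least $1/\gamma_H$ remains. Either a remaining weight equals $1/\gamma_H$, or at most $d+1$ remaining weights are nonzero. In both cases the largest is at least $1/((d+1)\gamma_H)$.

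(b) For admissible functions, $r=2\kappa$ works. Query an $\varepsilon/(2\kappa)$-net of that ball, choose admissible functions that fit the answers, and apply (a) to them. For an honest agent, the fitted and true gradients differ by at most $\varepsilon$ on the ball.

(c) Use costs $\frac12\|x-p_i\|^2$, where each $p_i$ is $0$ or a standard basis vector $e_j$.

If $n\le(d+1)C$, place at most $C$ agents at each of these points. Any one class may be corrupted. So the output needs $x_j\le\varepsilon$ for all $j$, and also $\sum_jx_j\ge1-\varepsilon\sqrt d$. These are incompatible when $\varepsilon<1/(2d)$.

If $n>(d+1)C$, place $C$ agents at each $e_j$ and the rest at $0$. Again $x_j\le\varepsilon$, so the agents at $e_j$ have total weight at most $2\varepsilon$. When the corrupted agents are all at $0$, only $|H|-dC$ honest agents remain there. ∎

## 6 Lower bound

**Theorem 3.** *Let $k=\lfloor d/2\rfloor$, $\kappa\ge3$, and $2\le C<n\le\frac C9(9/7)^{k/2}$. Suppose that an algorithm outputs an $\varepsilon$-valid point on every instance with probability at least $1-(C/n)^2/24$. Then it makes $\Omega_d(\varepsilon^{-1/d})$ queries in the worst case as $\varepsilon\to0$.*

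This covers deterministic algorithms. Some condition on the failure probability is necessary, because minimizing a random agent's cost fails with probability at most $C/n$. Notation introduced in this section is local to it and Appendix B.

**Sperner's problem.** Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors that sum to zero. Subdivide their triangle regularly into $J^2$ cells, where $J\ge3$. A *Sperner coloring* gives each vertex $q$ a color $a\in\{1,2,3\}$ with $\langle v_a,q\rangle>-1/2$. Friedl, Ivanyos, Santha, and Verhoeven [FISV09] proved that finding a trichromatic cell with probability $2/3$, for every such coloring, requires $\Omega(\sqrt J)$ color queries.

Extend the coloring to the whole triangular lattice by assigning each outside vertex a color that maximizes $\langle v_a,q\rangle$. Every outside cell lies in a halfplane $\langle v_a,\cdot\rangle\le-1/2$, so it misses color $a$.

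Let $\ell=\sqrt3/J$ be the lattice spacing, and define
$$\varphi_a(y)=\frac13\sum_{q\text{ of color }a}\Big(1-\frac{\|y-q\|^2}{(3\ell/4)^2}\Big)_+^2 .$$
The vertices that contribute at $y$ are pairwise closer than $\sqrt3\,\ell$. They are therefore pairwise adjacent, and there are at most three. Also, some vertex is within $\ell/\sqrt3$ of $y$. Hence:

- **(S1)** $0\le\varphi_a\le1$ and $\sum_a\varphi_a\ge1/20$.
- **(S2)** If $\varphi_a(y)>0$, then $\langle v_a,y\rangle\ge-1$.
- **(S3)** If all three $\varphi_a(y)$ are positive, the contributing vertices form a trichromatic cell.

**The costs.** Write $x=(x^1,\dots,x^k)$ with $x^j\in\mathbb R^2$. If $d$ is odd, add the square of the unused coordinate to every cost below.

Let $\mu=80^{-k}$ and $s_j=\omega^j$, where $\omega=\mu^2/(4KJ)$ and $K\ge1$ is a sufficiently large constant depending only on $k$. Let $\chi$ be the odd function whose derivative is $1$ on $[0,2]$, falls linearly to $0$ on $[2,6]$, and is $0$ afterwards.

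For a *type* $b\in\{1,2,3\}^k$, define $A_b^0=1$ and
$$A_b^j(x)=\prod_{l\le j}\varphi_{b_l}\Big(\frac{x^l}{\mu s_l}\Big),\qquad f_b(x)=\|x\|^2-2\sum_{j=1}^ks_j^2A_b^{j-1}(x)\,\chi\Big(\frac{\langle v_{b_j},x^j\rangle}{s_j}\Big).$$
Call $b$ *active* at $x$ if $A_b^k(x)>0$. The next lemma is proved in Appendix B.

**Lemma 7.** *Each $f_b$ is admissible with $\kappa=3$. Its gradient in block $j$ satisfies*
$$\Big\|\tfrac12\nabla_jf_b(x)-x^j+s_jA_b^{j-1}(x)\,\chi'\big(\langle v_{b_j},x^j\rangle/s_j\big)v_{b_j}\Big\|\le\mu s_j .$$

The point of the construction is that gradients cannot cancel without an active type.

**Lemma 8.** *If convex weights $\alpha_b$ satisfy $\|\sum_b\alpha_b\nabla f_b(x)\|\le\mu s_k$, then some type active at $x$ has positive weight.*

*Proof.* Let $M_j=\sum_b\alpha_bA_b^j(x)$, so that $M_0=1$. We prove by induction that $M_j\ge80^{-j}$.

Fix $j\ge1$ and let $m_a=\sum_{b:\,b_j=a}\alpha_bA_b^{j-1}(x)$. Lemma 7 gives $\|x^j\|\le(1+2\mu)s_j\le2s_j$. So every $\chi'$ in block $j$ equals $1$, and
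$$\Big\|x^j/s_j-\sum_am_av_a\Big\|\le2\mu .$$

Suppose that $\varphi_a(x^j/(\mu s_j))>0$. Taking the inner product with $v_a$ and using (S2) gives
$$-\mu\le\tfrac32m_a-\tfrac12M_{j-1}+2\mu .$$
Hence $m_a\ge M_{j-1}/3-2\mu\ge M_{j-1}/4$. By (S1),
$$M_j=\sum_a\varphi_a\big(x^j/(\mu s_j)\big)\,m_a\ge M_{j-1}/80 .$$
In particular, $M_k>0$. ∎

*Proof of Theorem 3.* We choose types so that any three take three different values in some coordinate. This is a perfect hash code [KM88], and the usual deletion argument suffices.

Draw $\lfloor Q\rfloor$ independent uniform types, where $Q=(9/7)^{k/2}$. A triple fails with probability $Q^{-2}$, so at most $\lfloor Q\rfloor/6$ triples fail in expectation. For some outcome, deleting one type from each failing triple leaves at least $Q/3$ types.

Assign the agents to $\lceil n/\lfloor C/2\rfloor\rceil\le4n/C$ of these types, with at most $\lfloor C/2\rfloor$ agents per type. This is possible because $n\le CQ/9$. All agents answer according to their type's cost. Let $J$ be the largest integer with $\varepsilon\le\mu s_k$, so that $J=\Theta_k(\varepsilon^{-1/k})$.

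The agents of any two types may be the corrupted ones, and this choice does not affect the run. There are at most $8(n/C)^2$ pairs of types. So with probability at least $2/3$, the output $x$ is valid for all these choices simultaneously.

By Lemma 8, at least three of the assigned types are then active at $x$. They take all three values in some coordinate $j$. By (S3), the point $x^j/(\mu s_j)$ identifies a trichromatic cell.

Each gradient query can be simulated with $3k$ color queries, and so can this last step. The algorithm therefore makes $\Omega_k(\sqrt J)=\Omega_k(\varepsilon^{-1/(2k)})$ queries, and $2k\le d$. ∎

For deterministic algorithms, one can instead use all $n=3^k$ types with $C=2^k$. Unless some block identifies a trichromatic cell, at most $2^k$ types are active. This version already applies with $n>(d+1)C$ when $d=14$.

**Relationship to supermajority voting.** Regard the agents as voters. If $x$ is $\varepsilon$-valid for every set of $n-C$ voters, strong convexity shows that no alternative lowers the costs of $n-C$ voters by more than $\varepsilon^2/2$ each. Conversely, if validity fails for such a set, a step of length $\varepsilon/\kappa$ along a separating direction lowers all its members' costs by more than $\varepsilon^2/(2\kappa)$.

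Greenberg's equilibria exist for every quota above $1-1/(d+1)$. Theorems 1 and 3 show that, for large electorates, approximating one with polylogarithmically many queries takes a quota of $1-2^{-\Theta(d)}$.

## 7 Conclusion

Multidimensional Byzantine optimization is solvable with linearly many agents per corruption, while fast convergence takes exponentially many. Several questions remain. The bases of the exponentials in Theorems 1 and 3 are far apart, and the lower bound does not cover $C=1$. The term in Theorem 1 that is independent of $\varepsilon$ comes from exhaustive search, and it would be useful to make it polynomial. Finally, we do not know whether any constant fraction of corruptions permits polylogarithmically many queries in fixed dimension without smoothness and strong convexity.

## A Proof of Lemma 5

**The domain.** Let $x$ be the point of the split, and let $\rho'=\xi\nu/(2\Lambda)$. Since $\|x-x_0\|\le\rho/2$, every $\|G_i(x)\|$ is at most $\Lambda\rho$. Thus $\nu/2\le\|H_\ell(x)\|\le2\Lambda\rho$, which gives $\rho'\le2\xi\rho\le\rho/2$. The new domain therefore lies in $B$, and $r_0$ does not increase. On the new domain,
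$$\|H_\ell(y)-\ell\|\le\zeta\nu+2\Lambda\rho'\le2\xi\nu .$$

**The weights.** Fix a group. Let $\bar H$ be the mean of its $2m$ maps $H_\ell$. Let $D$ be the matrix with columns $(H_{\nu e_j}-H_{-\nu e_j})/2$. Then $F=\bar H+Dt$ and $\|\bar H\|\le2\xi\nu$.

Column $j$ of $D$ is within $2\xi\nu$ of $\nu e_j$. So $\Pi_LD:\mathbb R^m\to L$ is invertible, and
$$\|(\Pi_LD)^{-1}\|\le2/\nu,\qquad\|\Pi_SD\|\le2\xi\nu\sqrt m .$$
The unique choice of $t$ is $-(\Pi_LD)^{-1}\Pi_L\bar H$, and it has norm at most $4\xi$.

The weights $\beta_\ell(y)$ in (1) thus sum to one and lie between $(1-4d\xi)/(2m)$ and $(1+4d\xi)/(2m)$. The total weight of $G'$ on the old virtual agents is at least $(1-4d\xi)/(1-\frac1{4d})\ge1$. This proves (I1).

**Monotonicity and the Lipschitz constant.** Let $\kappa_0\le\Lambda$ be the old Lipschitz bound. For $y,y'$ in the new domain, put
$$w=\sum_\ell\beta_\ell(y')\big(H_\ell(y)-H_\ell(y')\big).$$
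By (I2) for the old agents,
$$\langle w,y-y'\rangle\ge(1-4d\xi)s\|y-y'\|^2,\qquad\|w\|\le(1+4d\xi)s\kappa_0\|y-y'\| .$$

We have $F(y)-F(y')=w+D(y)\big(t(y)-t(y')\big)$. Projecting onto $L$ gives $\|t(y)-t(y')\|\le2\|w\|/\nu$. Projecting onto $S$ then gives
$$\|F(y)-F(y')-\Pi_Sw\|\le4d\xi\|w\| .$$

Since $y-y'\in S$, the map $F$ is strongly monotone with constant at least
$$s(1-4d\xi-8d\xi\Lambda)\ge s\big(1-\tfrac1{4d}\big).$$
Its Lipschitz constant is at most $(1+4d\xi)^2s\kappa_0\le(1+\frac1{4d})s\kappa_0$. Hence $G'$ is $1$-strongly monotone and $(1+1/d)\kappa_0$-Lipschitz. The dimension drops by at least one, so (I2) follows.

**The value at the center.** The vector $F(x)$ lies in $S$ and is a convex combination of vectors within $\zeta\nu$ of $L$. Therefore $\|F(x)\|\le\zeta\nu$, and
$$\|G'(x)\|\le2\zeta\nu/\tau=\rho'/(40\Lambda).$$
This proves (I3). ∎

## B Proof of Lemma 7

Each $\varphi_a$ has a gradient that is bounded by $O(J)$ and is $O(J^2)$-Lipschitz. We can therefore choose $K$, depending only on $k$, such that
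$$\|\nabla A_b^{j-1}\|\le\frac{KJ}{\mu s_{j-1}}=\frac{\mu}{4s_j},\qquad\|\nabla^2A_b^{j-1}\|\le\Big(\frac{\mu}{4s_j}\Big)^2 .$$
Second derivatives here are taken almost everywhere. We also have $|\chi|\le4$, $0\le\chi'\le1$, and $|\chi''|\le1/4$.

**The gradient.** The error in block $j$ comes from differentiating $A_b^{l-1}$ for $l>j$. Its norm is at most
$$\sum_{l>j}4s_l^2\cdot\frac{\mu}{4s_l}\le\mu s_j .$$

**Admissibility.** Consider the Hessian of the sum in the definition of $f_b$. The terms containing $\chi''$ occupy different diagonal blocks, so together they have norm at most $1/4$. The other terms have total norm at most $k(\mu/2+\mu^2/4)\le1/4$. Hence $I\preceq\nabla^2f_b\preceq3I$ almost everywhere. Since $\nabla f_b$ is Lipschitz, $f_b$ is $1$-strongly convex with a $3$-Lipschitz gradient.

At the minimizer, the gradient estimate gives $\|x^j\|\le2s_j$ for every $j$. The minimizer therefore lies in the unit ball. ∎
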